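\documentclass[11pt]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title[Barrier dividends under contagious default risk]
{A Short Proof of Barrier Optimality in a Brownian Model of an Insurance Group with Contagious Defaults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Jin, Liao, Yang and Yu on the dividends of an insurance group whose subsidiaries have Brownian surplus processes with positive drifts and face exogenous contagious defaults. The theorem says that the value function solves a recursive system of Hamilton-Jacobi-Bellman variational inequalities (HJBVIs) in the classical sense, and that reflection at barriers depending on the default state is optimal. We replace each one-dimensional free boundary problem by a single Lipschitz ordinary differential equation that contains a positive part. Every solution of this equation is concave and $C^2$. The intermediate value theorem selects the right one, and the barrier is read off afterwards. The argument needs no explicit solution, no smooth-fit equation and no derivative of order above two. Uniqueness is proved among classical solutions of polynomial growth that satisfy the natural boundary conditions; it fails if either requirement is dropped.
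\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An insurer that distributes its surplus rewards its shareholders but brings ruin closer. De Finetti \cite{Finetti} turned this trade-off into a control problem. For a Brownian surplus with positive drift, the best policy is to pay out everything above a fixed level, see \cite{JS,AT}. When a finite Markov chain drives the coefficients and the drift stays positive, the level depends on the state of the chain, see \cite{SC,JP}.

Jin, Liao, Yang and Yu \cite{JLYY} consider a group of $N$ subsidiaries, each of which can be ruined by its claims or closed by an external default. Every default changes the default intensities of the survivors. Their main result \cite[Theorem 2.1]{JLYY} identifies the value function as the classical solution of a system of HJBVIs and shows that each subsidiary should use a barrier determined by the current default state. Reinsurance is added to this model in \cite{QJL}. The purpose of the present paper is to prove the theorem of \cite{JLYY} by a simpler method.

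The difficulty of the theorem lies in the scalar problem
\begin{align}\label{eq:scalar}
\max\left\{\tfrac12b^2v''+av'-\mu v+h,\ 1-v'\right\}=0,\qquad v(0)=0,
\end{align}
where the concave function $h$ accounts for the value left after the next default. It is solved in four steps in \cite[Lemmas 3.2, 3.3 and Proposition 3.4]{JLYY}. The linear equation is integrated explicitly. The behavior of the resulting formula at zero and at infinity gives a root of the smooth-fit equation. The equation is then differentiated twice, and a maximum principle for $v''$ gives concavity. Finally, the sign of $v'''$ at the barrier gives the inequality above the barrier. The case $h=0$, which starts the recursion, is taken from \cite{AT}.

The closest earlier work is that of Jiang and Pistorius \cite{JP}. For a single subsidiary, the other defaults act as regime switches and its own default acts as extra discounting, so \cite[Theorem 3.1]{JP} offers a second route to the barriers. The proof in \cite[Section 4]{JP} goes through the same four steps, using scale functions and a Feynman--Kac formula for $v''$, and then applies a contraction argument. In related dividend models, the derivative of the value function has been obtained from an optimal stopping problem for a reflected diffusion \cite{DE,BDFG}, and the smooth-fit equations have been solved by the Poincar\'e--Miranda theorem \cite{CGLL}. Chakraborty, Cohen and Young \cite{CCY} shoot on the initial slope in the equation of the continuation region, and track the first point where the slope reaches one.

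Our contribution is to replace the four steps by one observation. Suppose that $v$ is a concave solution of \eqref{eq:scalar} with a barrier, and put $F=av'-\mu v+h$. Below the barrier we have $F=-\frac12b^2v''\ge0$, and above it we have $F\le0=v''$. Both regions are therefore described by the equation
\begin{align}\label{eq:key}
\tfrac12b^2v''=-\left(av'-\mu v+h\right)^+,
\end{align}
in which no free boundary appears. We take \eqref{eq:key} as the starting point. Its right-hand side is Lipschitz in $(v,v')$, and every solution is automatically $C^2$, is concave, and satisfies $\frac12b^2v''+F\le0$. It remains to start with slope one at a distant point and to adjust the height there until $v(0)=0$. The case $h=0$ needs no separate treatment.

To our knowledge, this construction has not been used for the dividend problem. The ideas around it are known. The separation form and the backward recursion over default states come from \cite{JLYY}. Concavity is passed from one stage to the next in both \cite{JP} and \cite{JLYY}, and the concavity of the generator term above the barrier is already exploited in \cite{APP}. Shooting is used in \cite{CCY}, and a convexity constraint is written as one branch of a nonlinear equation in \cite{Oberman}. Our verification and comparison arguments are the standard ones, and we give them in full. The only outside tools are the Cauchy--Lipschitz theorem and basic stochastic calculus.

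Section \ref{sec:form} describes the model and states the theorem. Section \ref{sec:one} solves \eqref{eq:scalar}. Section \ref{sec:multi} deduces existence and uniqueness for the system of HJBVIs, Section \ref{sec:verf} identifies its solution with the value function, and Section \ref{sec:concl} concludes.

\section{Model Formulation}\label{sec:form}

We recall the model of \cite{JLYY}. The filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfies the usual conditions and carries standard $\mathbb F$-Brownian motions $W_1,\dots,W_N$ with a constant, possibly singular, correlation matrix $\Sigma=(\rho_{ij})$. Without dividends and defaults, subsidiary $i$ has the surplus
\[
\hat X_i(t)=x_i+a_it-b_iW_i(t),\qquad a_i>0,\quad b_i>0.
\]

Defaults are recorded by an adapted right-continuous process $\bZ=(Z_1,\dots,Z_N)$ in $\{0,1\}^N$, independent of the Brownian motions. Its components are nondecreasing, and no two of them jump together. With $\sigma_i:=\inf\{t\ge0:Z_i(t)=1\}$ and given intensities $\lambda_i:\{0,1\}^N\to(0,\infty)$, the processes
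\[
M_i(t):=Z_i(t)-\int_0^{t\wedge\sigma_i}\lambda_i(\bZ(s))\,ds
\]
are martingales. As in the It\^o calculation of \cite{JLYY}, this is understood relative to $\mathbb F$, which is automatic when $\mathbb F$ is generated by $\bZ$ and the $W_i$. Contagion means that $\lambda_i$ rises when another subsidiary defaults, but we shall not need this monotonicity.

The initial surplus $\bx$ and the initial default state $\bz=\bZ(0)$ range over
\[
E:=\left\{(\bx,\bz)\in[0,\infty)^N\times\{0,1\}^N:\ x_i=0\text{ whenever }z_i=1\right\}.
\]
A dividend strategy $\bD=(D_1,\dots,D_N)$ has adapted, nondecreasing, c\`adl\`ag components with $D_i(0-)=0$. Set $X_i(0-):=x_i$ and
\[
\widetilde X_i:=(1-Z_i)\hat X_i,\qquad X_i:=(1-Z_i)(\widetilde X_i-D_i),\qquad \tau_i:=\inf\{t\ge0:X_i(t)=0\}.
\]
Thus $\tau_i\le\sigma_i$, and ruin caused by claims has no effect on $\bZ$. The strategy is admissible if, for each $i$,
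\begin{align}\label{eq:adm}
D_i(t)=D_i(t\wedge\tau_i)\ \text{ for }t\ge0,\qquad
\Delta D_i(t)\le X_i(t-)\ \text{ and }\ \Delta D_i(t)\Delta Z_i(t)=0\ \text{ for }t\le\tau_i.
\end{align}
Given a discount rate $r>0$ and weights $\alpha_i>0$ with sum one, the value function is
\begin{align}\label{eq:value}
f(\bx,\bz):=\sup_{\bD\text{ admissible}}\mathbb E\left[\sum_{i=1}^N\alpha_i\int_{[0,\tau_i]}e^{-rt}\,dD_i(t)\right],\qquad(\bx,\bz)\in E.
\end{align}

Write $\bx^{(l)}$ for $\bx$ with its $l$-th entry set to $0$, and $\bz^l$ for $\bz$ with its $l$-th entry set to $1$. For $I\subset\{1,\dots,N\}$, define
\begin{align*}
\cG_Ig(\bx,\bz):={}&\frac12\sum_{i,j\in I}b_ib_j\rho_{ij}\partial_{ij}g(\bx,\bz)+\sum_{i\in I}a_i\partial_ig(\bx,\bz)-rg(\bx,\bz)\\
&+\sum_{l:\,z_l=0}\lambda_l(\bz)\left[g(\bx^{(l)},\bz^l)-g(\bx,\bz)\right].
\end{align*}
When the subsidiaries in $I$ are the ones in operation, the HJBVI reads
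\begin{align}\label{eq:HJB}
\max\Big\{\cG_Ig(\bx,\bz),\ \max_{i\in I}\big(\alpha_i-\partial_ig(\bx,\bz)\big)\Big\}=0,
\end{align}
with $\max\emptyset=-\infty$. For $\bz=\bo$ and $I=\{1,\dots,N\}$, this is exactly the variational inequality of \cite[Theorem 2.1]{JLYY}.

Let $I(\bx):=\{i:x_i>0\}$. A \emph{classical solution} of the system is a continuous function $g$ on $E$ which, on each face $\{(\bx,\bz)\in E:I(\bx)=I\}$, is $C^2$ in $(x_i)_{i\in I}$ and satisfies \eqref{eq:HJB}. The equations on the lower-dimensional faces are the boundary conditions. They say that a ruined subsidiary leaves the problem, and at $\bx=\bo$ they amount to $g(\bo,\bz)=0$ for all $\bz$. No separation form or concavity is required of $g$.

\begin{thm}\label{thm:main}
In the model above, the following statements hold.
\begin{itemize}
\item[(i)] The value function $f(\cdot,\bo)$ belongs to $C^2([0,\infty)^N)$ and satisfies \eqref{eq:HJB} with $I=\{1,\dots,N\}$ on all of $[0,\infty)^N$. Moreover, $f$ is the unique classical solution of the system that has polynomial growth.
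\item[(ii)] There are mappings $m_i:\{0,1\}^N\to(0,\infty)$ such that, for every $(\bx,\bz)\in E$, the supremum in \eqref{eq:value} is attained by
\begin{align}\label{eq:opt}
D_i^*(t):=\max\Big\{0,\ \sup_{0\le s\le t}\big\{\widetilde X_i(s)-m_i(\bZ(s))\big\}\Big\},\qquad i=1,\dots,N,
\end{align}
where $D_i^*$ is stopped at the ruin time $\tau_i$, as \eqref{eq:adm} requires.
\end{itemize}
\end{thm}

\begin{rem}\label{rem:class}
The uniqueness assertion in \cite[Theorem 2.1]{JLYY} does not name a class of functions. Both a boundary condition and a growth condition must be understood. Indeed, let $N=1$ and $\mu=r+\lambda_1(0)$, so that the HJBVI is $\max\{\frac12b_1^2g''+a_1g'-\mu g,\,1-g'\}=0$. It is solved by $x+K$ for every $K\ge a_1/\mu$, and these functions violate only the boundary condition. It is also solved by $C(e^{\theta_+x}-e^{\theta_-x})$ for every $C\ge1/\theta_+$, where $\theta_-<0<\theta_+$ are the roots of $\frac12b_1^2\theta^2+a_1\theta=\mu$, and these functions violate only the growth condition.
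\end{rem}

The proof of Theorem \ref{thm:main} is completed in Section \ref{sec:verf}.

\section{Analysis of HJBVIs: One Surplus Variable}\label{sec:one}

We use the Cauchy--Lipschitz theorem in the following form, see \cite[Chapter 2]{Teschl}. Let $\Phi(x,v,p)$ be continuous on $[0,\infty)\times\mathbb R^2$ and Lipschitz in $(v,p)$, uniformly in $x$. Then $v''=\Phi(x,v,v')$ has exactly one solution in $C^2([0,\infty))$ with prescribed values of $v$ and $v'$ at a given point, and $v(0)$ depends continuously on these values.

\begin{lem}\label{lem:key}
Let $a,b,\mu>0$. Let $h$ be continuous and concave on $[0,\infty)$, with $h(0)=0$ and $h(x)-\mu x\to-\infty$ as $x\to\infty$. Then there are $m\in(0,\infty)$ and a concave function $v\in C^2([0,\infty))$ such that $v(0)=0$ and, on $[0,\infty)$,
\begin{align*}
\tfrac12b^2v''+av'-\mu v+h&\le0,\quad\text{with equality on }[0,m],\\
v'&\ge1,\quad\text{with equality on }[m,\infty).
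\end{align*}
\end{lem}

\begin{proof}
The function $k(x):=a-\mu x+h(x)$ is bounded above, and we can fix $R>0$ with $k(R)<0$. For $y\ge0$, let $v_y$ be the solution on $[0,\infty)$ of
\begin{align}\label{eq:ivp}
\tfrac12b^2v''=-(av'-\mu v+h)^+,\qquad v(R)=R+y,\quad v'(R)=1.
\end{align}
Each $v_y$ is concave, so it lies below its tangent $x+y$ at $R$. In particular, $v_0(0)\le0$. If $y>0$ is so large that $k\le\mu y$, then the tangent itself solves \eqref{eq:ivp}, and $v_y(0)=y>0$. By the intermediate value theorem, there is $y\ge0$ for which $v:=v_y$ satisfies $v(0)=0$.

Put $F:=av'-\mu v+h$. Since $v'(0)\ge v'(R)=1$, we have
\[
F(0)=av'(0)>0,\qquad F(R)=k(R)-\mu y<0.
\]
On each component of the open set $\{F<0\}$, the function $v$ is affine by \eqref{eq:ivp}, so $F$ is concave. No component can be bounded, because $F$ would vanish at its two endpoints and hence be nonnegative between them. Therefore $\{F<0\}=(m,\infty)$ for some $m\in(0,R)$.

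It follows that $v'=v'(R)=1$ on $[m,\infty)$, and concavity gives $v'\ge1$ everywhere. Finally, \eqref{eq:ivp} gives $\frac12b^2v''+F=\min\{F,0\}$, which is nonpositive and vanishes on $[0,m]$.
\end{proof}

\section{Analysis of HJBVIs: The Whole Group}\label{sec:multi}

For a function $v(x,\bz)$ of one surplus variable $x\ge0$ and of the default state, let
\[
\cA_iv(x,\bz):=\tfrac12b_i^2v''(x,\bz)+a_iv'(x,\bz)-rv(x,\bz)+\sum_{l:\,z_l=0}\lambda_l(\bz)\left[v(x,\bz^l)-v(x,\bz)\right].
\]

\begin{lem}\label{lem:rec}
For each $i$ and $\bz$, there are $m_i(\bz)\in(0,\infty)$ and a concave function $v_i(\cdot,\bz)\in C^2([0,\infty))$ with $v_i(0,\bz)=0$, such that $v_i(\cdot,\bz)\equiv0$ if $z_i=1$, while for $z_i=0$,
\begin{align}
\cA_iv_i(\cdot,\bz)&\le0,\quad\text{with equality on }[0,m_i(\bz)],\label{eq:gen}\\
v_i'(\cdot,\bz)&\ge1,\quad\text{with equality on }[m_i(\bz),\infty).\label{eq:grad}
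\end{align}
In particular, $v_i\ge0$ and $v_i'$ is bounded.
\end{lem}

\begin{proof}
If $z_i=1$, take $v_i(\cdot,\bz):=0$ and $m_i(\bz):=1$. Treat the states with $z_i=0$ in order of increasing number of zero entries, and apply Lemma \ref{lem:key} with $a=a_i$, $b=b_i$ and
\[
\mu=r+\sum_{l:\,z_l=0}\lambda_l(\bz),\qquad h=\sum_{l:\,z_l=0}\lambda_l(\bz)\,v_i(\cdot,\bz^l).
\]
The functions $v_i(\cdot,\bz^l)$ have already been constructed. They are $C^2$ and concave, vanish at $0$, and have slope $0$ or $1$ for large $x$. Hence $h$ is continuous and concave, $h(0)=0$, and $h'\le\mu-r$ for large $x$, so Lemma \ref{lem:key} applies.
\end{proof}

\begin{prop}\label{prop:HJB}
The function
\[
u(\bx,\bz):=\sum_{i=1}^N\alpha_iv_i(x_i,\bz)
\]
satisfies \eqref{eq:HJB} at $(\bx,\bz)\in E$ whenever $I(\bx)\subset I\subset\{i:z_i=0\}$. It is the unique classical solution of the system that has polynomial growth.
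\end{prop}

\begin{proof}
The mixed derivatives of $u$ vanish, $v_l(\cdot,\bz^l)=0$, and $v_i(x_i,\cdot)=v_i(0,\cdot)=0$ for $i\notin I$. Hence
\[
\cG_Iu(\bx,\bz)=\sum_{i\in I}\alpha_i\cA_iv_i(x_i,\bz)\le0,\qquad
\alpha_i-\partial_iu(\bx,\bz)=\alpha_i\big(1-v_i'(x_i,\bz)\big)\le0\quad(i\in I).
\]
The first expression is zero if $x_i\le m_i(\bz)$ for all $i\in I$. Otherwise the second is zero for some $i\in I$. This proves \eqref{eq:HJB}, so $u$ is a classical solution of linear growth.

For uniqueness, suppose that $g_1$ and $g_2$ are classical solutions of polynomial growth with $g_1>g_2$ somewhere. Let $\psi(\bx):=\sum_{i=1}^Ne^{\varepsilon x_i}$, where $\varepsilon>0$ satisfies $\frac12b_i^2\varepsilon^2+a_i\varepsilon\le r$ for all $i$. Since $\psi(\bx^{(l)})\le\psi(\bx)$, we have $\cG_I\psi\le0$ for every $I$. For small $\delta>0$, the function $w:=g_1-g_2-\delta\psi$ attains a positive maximum over $E$, say at $(\bx,\bz)$. Let $I=I(\bx)$.

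At this point, the gradient of $w$ in $(x_i)_{i\in I}$ is zero, its Hessian in these variables is negative semidefinite, and the jump terms in $\cG_Iw$ are nonpositive. As $\Sigma$ is positive semidefinite, we get $\cG_Iw\le-rw<0$. On the other hand, $\partial_ig_1=\partial_ig_2+\delta\partial_i\psi>\alpha_i$ for all $i\in I$, so \eqref{eq:HJB} forces $\cG_Ig_1=0$. Thus $\cG_Iw=-\cG_Ig_2-\delta\cG_I\psi\ge0$, a contradiction.
\end{proof}

\section{Proof of Verification Theorem}\label{sec:verf}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the barriers $m_i$ of Lemma \ref{lem:rec}, and fix $(\bx,\bz)\in E$ and $i$. We show that every admissible strategy satisfies
\begin{align}\label{eq:bound}
\mathbb E\left[\int_{[0,\tau_i]}e^{-rs}\,dD_i(s)\right]\le v_i(x_i,\bz),
\end{align}
and that $D_i^*$ satisfies \eqref{eq:adm} and gives equality. Summing over $i$ with the weights $\alpha_i$ then proves (ii) and $f=u$, and (i) follows from Proposition \ref{prop:HJB}.

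If $x_i=0$, then $\tau_i=0$ and $D_i=D_i^*=0$, so both sides of \eqref{eq:bound} vanish. Assume that $x_i>0$, and hence $z_i=0$. The process $Y:=\hat X_i-D_i$ equals $X_i$ before $\sigma_i$ and is nonnegative on $[0,\tau_i]$ by \eqref{eq:adm}. Put
\[
p(s):=\int_0^1v_i'\big(Y(s)+\theta\Delta D_i(s),\bZ(s)\big)\,d\theta .
\]
Then $p(s)=v_i'(Y(s),\bZ(s))$ where $D_i$ is continuous, and the jump of $v_i(Y,\bZ)$ at any time $s\le\tau_i$ is
\[
v_i(Y(s-),\bZ(s))-v_i(Y(s-),\bZ(s-))-p(s)\Delta D_i(s).
\]
Let $T:=t\wedge\tau_i$ for a fixed $t>0$. We apply It\^o's formula between the finitely many default times and compensate the default jumps. This gives
\begin{align}\label{eq:ito}
e^{-rT}v_i(Y(T),\bZ(T))+\int_{[0,T]}e^{-rs}p(s)\,dD_i(s)
=v_i(x_i,\bz)+\int_0^Te^{-rs}\cA_iv_i(Y(s),\bZ(s))\,ds+\cM_T,
\end{align}
where
\begin{align*}
\cM_T:={}&-b_i\int_0^Te^{-rs}v_i'(Y(s-),\bZ(s-))\,dW_i(s)\\
&+\sum_{l=1}^N\int_{(0,T]}e^{-rs}\left[v_i(Y(s-),\bZ^l(s-))-v_i(Y(s-),\bZ(s-))\right]dM_l(s).
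\end{align*}
Since $v_i'$ and the intensities are bounded and $0\le Y(s-)\le\hat X_i(s)$ for $s\le T$, these stochastic integrals are square integrable martingales in $t$. Hence $\mathbb E[\cM_T]=0$.

By \eqref{eq:adm}, the measure $dD_i$ is carried by $[0,\tau_i]\cap[0,\sigma_i)$, where $p\ge1$ by \eqref{eq:grad}. We also have $v_i\ge0$ and $\cA_iv_i\le0$. Taking expectations in \eqref{eq:ito} and letting $t\to\infty$ gives \eqref{eq:bound} by monotone convergence.

Now let $D_i=D_i^*$. It does not jump at $\sigma_i$, because $\widetilde X_i-m_i(\bZ)$ is negative there. The running supremum in \eqref{eq:opt} dominates $\widetilde X_i-m_i(\bZ)$ and increases only when the two are equal. Therefore
\[
Y(s)\le m_i(\bZ(s))\ \text{ for }s<\tau_i,\qquad Y(s)=m_i(\bZ(s))\ \text{ for $dD_i^*$-almost every }s.
\]
In particular, each lump payment leaves a positive surplus, so \eqref{eq:adm} holds. By the equality cases of \eqref{eq:gen} and \eqref{eq:grad}, the $ds$-integral in \eqref{eq:ito} vanishes and $p=1$ holds $dD_i^*$-almost everywhere. The first term of \eqref{eq:ito} is zero on $\{\tau_i\le t\}$, since then $Y(T)=0$ or $Z_i(T)=1$. On $\{\tau_i>t\}$ it is at most $e^{-rt}\max_{\bz'}v_i(m_i(\bz'),\bz')$. Taking expectations and letting $t\to\infty$ gives equality in \eqref{eq:bound}.
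\end{proof}

\begin{rem}
One can also read the uniqueness assertion as concerning the single HJBVI for $\bz=\bo$, with the functions $f(\cdot,\bo^l)$ and the boundary values of $f(\cdot,\bo)$ prescribed as data. This version holds too. Take a solution of polynomial growth that is continuous on the closed orthant and $C^2$ in its interior, and extend it by $f$ to the other default states. The comparison argument in Proposition \ref{prop:HJB} uses the equation only at a point where the two functions differ, so it shows that this solution equals $f$.
\end{rem}

\section{Conclusions}\label{sec:concl}

For Brownian surplus processes with positive drifts and exogenous defaults, the group dividend problem reduces to equation \eqref{eq:key}, solved once for each surviving subsidiary in each default state. Concavity and smooth fit are built into this equation, and the optimal barrier is the point beyond which the expression under the positive part is negative. The closed formulas and the ordering of the barriers for two subsidiaries in \cite[Section 3]{JLYY} are separate results, which we have not used or reproved. It would be interesting to know whether an equation like \eqref{eq:key} also simplifies the model with reinsurance in \cite{QJL}.

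\begin{thebibliography}{10}

\bibitem{AT}
{\sc S.~Asmussen and M.~Taksar}, {\em Controlled diffusion models for optimal dividend pay-out}, Insurance: Mathematics and Economics, 20 (1997), pp.~1--15.

\bibitem{APP}
{\sc F.~Avram, Z.~Palmowski, and M.~R. Pistorius}, {\em On the optimal dividend problem for a spectrally negative L\'evy process}, The Annals of Applied Probability, 17(1) (2007), pp.~156--180.

\bibitem{BDFG}
{\sc E.~Bandini, T.~De~Angelis, G.~Ferrari, and F.~Gozzi}, {\em Optimal dividend payout under stochastic discounting}, Mathematical Finance, 32 (2022). arXiv:2005.11538.

\bibitem{CCY}
{\sc P.~Chakraborty, A.~Cohen, and V.~R. Young}, {\em Optimal dividends under model uncertainty}, SIAM Journal on Financial Mathematics, 14 (2023). arXiv:2109.09137.

\bibitem{CGLL}
{\sc X.~Chen, G.~Guan, Z.~Liang, and X.~Luo}, {\em Equilibrium singular dividend control with regime switching and bankruptcy under non-exponential discounting}, Preprint, arXiv:2610.19655, (2026).

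\bibitem{DE}
{\sc T.~De~Angelis and E.~Ekstr\"om}, {\em The dividend problem with a finite horizon}, The Annals of Applied Probability, 27 (2017). arXiv:1609.01655.

\bibitem{Finetti}
{\sc B.~De~Finetti}, {\em Su un'impostazione alternativa della teoria collettiva del rischio}, Transactions of the XVth International Congress of Actuaries, 2 (1957), pp.~433--443.

\bibitem{JS}
{\sc M.~Jeanblanc-Picqu\'e and A.~N. Shiryaev}, {\em Optimization of the flow of dividends}, Russian Mathematical Surveys, 50(2) (1995), pp.~257--277.

\bibitem{JP}
{\sc Z.~Jiang and M.~Pistorius}, {\em Optimal dividend distribution under Markov regime switching}, Finance and Stochastics, 16(3) (2012), pp.~449--476. Numbering as in arXiv:0812.4978.

\bibitem{JLYY}
{\sc Z.~Jin, H.~Liao, Y.~Yang, and X.~Yu}, {\em Optimal dividend strategy for an insurance group with contagious default risk}, Scandinavian Actuarial Journal, 2021(4) (2021), pp.~335--361. Numbering as in arXiv:1909.09511.

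\bibitem{Oberman}
{\sc A.~M. Oberman}, {\em The convex envelope is the solution of a nonlinear obstacle problem}, Proceedings of the American Mathematical Society, 135(6) (2007), pp.~1689--1694.

\bibitem{QJL}
{\sc M.~Qiu, Z.~Jin, and S.~Li}, {\em Optimal dividend strategies with reinsurance under contagious systemic risk}, SIAM Journal on Control and Optimization, 60(3) (2022), pp.~1269--1293.

\bibitem{SC}
{\sc L.~R. Sotomayor and A.~Cadenillas}, {\em Classical and singular stochastic control for the optimal dividend policy when there is regime switching}, Insurance: Mathematics and Economics, 48(3) (2011), pp.~344--354.

\bibitem{Teschl}
{\sc G.~Teschl}, {\em Ordinary Differential Equations and Dynamical Systems}, American Mathematical Society, Providence, 2012.

\end{thebibliography}

\end{document}
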